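# L²-Correction of Density Estimates under Constraints When the Projection Does Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a density estimate in $L^2$ on a convex set $S$ of constrained densities reduces the squared error by at least $\delta^2$ for every true density in $S$, where $\delta$ is the distance from the estimate to $S$. However, the projection need not exist. We determine the supremum of the reductions that an element of $S$ can guarantee. If $S$ is a nonempty set of non-negative functions closed under countable mixtures, this supremum is $\delta^2$ for every estimate in $L^2$; infinitely many constraints are allowed. If $S$ is nonempty and defined by finitely many measurable linear constraints, the supremum can always be restricted to an explicit parametric family. We give necessary and sufficient conditions on such constraints for it to equal $\delta^2$, first for all estimates in $L^2$, then for all those which integrate the constraint functions.

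**Résumé.** Lorsque la projection $L^2$ d'un estimateur de densité sur un ensemble de contraintes n'existe pas, nous cherchons la meilleure réduction d'erreur qu'un élément de cet ensemble puisse garantir. Nous la déterminons pour les ensembles de fonctions positives stables par mélanges dénombrables, et pour tout système fini compatible de contraintes linéaires.

**Mathematics Subject Classification.** 62G07, 41A29, 90C25.

**Keywords and phrases:** Density estimation, Linear constraints, Generalized projection, Pythagorean inequality.

## 1. Introduction

A kernel estimate $f$ of a density $p$ generally fails to reproduce what is known about $p$, such as its support, a quantile or some moments. It may even take negative values. Several corrections are available. In [3] and [9], the observations are reweighted. In [7] and [8], the estimate is turned into a probability density, with a control of the integrated squared error. In [16], Musso and Oudjane project $f$ on

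$$S=\Big\{g\in L^2(\mathbb R^d)\ \Big|\ g\ge0,\ \int g|\varphi|<\infty,\ \int g\varphi=c\Big\},\tag{1}$$

where $\varphi=(f_1,\dots,f_n)$ and $c\in\mathbb R^n$. Their characterization theorem [16, Proposition 3.2] allows constraint functions outside $L^2$. It assumes that $S$ is closed, that

$$\int|f|\,|\varphi|<\infty,\tag{2}$$

and that there is $\alpha\in\mathbb R^n$ with

$$\int(f-\alpha\cdot\varphi)^+\varphi=c.\tag{3}$$

It concludes that $g=(f-\alpha\cdot\varphi)^+$ is the projection of $f$. Writing $\delta(f)$ for the distance from $f$ to $S$, one obtains a function which satisfies the constraints and for which

$$\|g-p\|^2\le\|f-p\|^2-\delta(f)^2\quad\text{for all }p\in S.\tag{4}$$

Hypothesis (3) is a serious restriction. For a non-negative, bounded, compactly supported kernel and one known quantile, it fails unless the estimate already has that quantile (Section 5.1).

The underlying optimization problem has a long history [1, 4, 15], and the analogous failure of existence for entropy is studied in [10, 12]. The most general result that we know is due to Csiszár and Matúš [5]. They show that (3), after a suitable restriction of the support, is also necessary for the projection to exist. In all cases they construct a generalized projection which satisfies (4), but it need not belong to $S$. For the single constraint $\int g=1$, a deficit of mass is spread over a large interval in [8], at an arbitrarily small cost in error. In [14], the estimate is projected on densities with a growing bounded support, with an asymptotic guarantee.

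In the present paper we require both membership of $S$ and a guarantee for every $p\in S$, and we drop (3). We prove the following.

- If $S$ is any nonempty set of non-negative functions of $L^2$ closed under countable mixtures, then for every $f\in L^2$ some $g\in S$ satisfies (4) up to an arbitrarily small $\varepsilon$, uniformly in $p$ (Theorem 2.2). This covers arbitrarily many constraints bounded below, as well as known marginals and several shape constraints.
- For every nonempty set (1) and every $f\in L^2$, the best guarantee is approached within a family with $2n+1$ real parameters (Theorem 3.3). The family contains the solution of [16] whenever that solution exists.
- For nonempty sets (1), we characterize the constraints for which (4) can be obtained up to $\varepsilon$ for all $f\in L^2$ (Theorem 3.4), and those for which it can be obtained for all $f$ satisfying (2) (Theorem 3.5). When the latter condition fails, there is a bounded, compactly supported $f$ with $\delta(f)>0$ for which every correction increases the error for some $p\in S$.

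The $\varepsilon$ cannot be removed unless the projection exists. To our knowledge these four theorems are new. The duality facts that they use are standard, and we prove them in the form needed.

Section 2 introduces the gain of a correction and treats sets closed under mixtures. Section 3 deals with $n$ arbitrary linear constraints. Section 4 applies the results to kernel estimates, and Section 5 gives examples. Two lemmas are left to the Appendix.

## 2. Correction on a set of densities closed under mixtures

### 2.1. The gain of a correction

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and $a^\pm=\max(\pm a,0)$. Relations between functions hold almost everywhere.

Let $S\subset L^2$ be nonempty and convex. For $f\in L^2$ and $g\in S$, define the *guaranteed gain* and its supremum by

$$G(f,g)=\inf_{p\in S}\big(\|f-p\|^2-\|g-p\|^2\big),\qquad \Gamma(f)=\sup_{g\in S}G(f,g).$$

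Thus $G(f,g)\ge0$ means that $g$ is never worse than $f$. Such a $g$ is called a best coapproximation in [17]. Let $g^*$ be the projection of $f$ on the closure $\overline S$.

**Proposition 2.1.** *For all $g\in S$,*

$$G(f,g)\le\delta(f)^2-\|g-g^*\|^2.$$

*Moreover, $G(f,g)=\delta(f)^2$ if and only if $g$ is the projection of $f$ on $S$.*

*Proof.* Let $p\to g^*$ in the definition of $G$. This gives the inequality and the "only if" part. If $g$ is the projection, then $\langle f-g,p-g\rangle\le0$ on $S$, which gives (4). □

In particular $\Gamma(f)\le\delta(f)^2$, and if $f\in\overline S\setminus S$ then every correction has a negative gain.

Being close to $g^*$ is not enough to have a good gain. Let $S$ be the set of $L^2$ probability densities on $\mathbb R$, $f=g^*=\mathbf 1_{[0,1]}$ and $g=\mathbf 1_{[s,1+s]}$ with $0<s<1$. Then $\|g-g^*\|^2=2s$, but the choice $p=s^{-1}\mathbf 1_{[0,s]}$ shows that $G(f,g)\le-2$.

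### 2.2. Existence of corrections with almost full gain

A set $S$ of non-negative functions of $L^2$ is *closed under mixtures* if $\sum_kw_kp_k\in S$ whenever $p_k\in S$, $w_k\ge0$, $\sum_kw_k=1$ and the sum belongs to $L^2$. This is Jameson's notion of a CS-closed set [11]. It implies convexity.

**Theorem 2.2.** *Let $S$ be a nonempty set of non-negative functions of $L^2$, closed under mixtures. For every $f\in L^2$ and $\varepsilon>0$ there is $g\in S$ such that*

$$\|g-p\|^2\le\|f-p\|^2-\|f-g\|^2+\varepsilon\quad\text{for all }p\in S.\tag{5}$$

*In particular $\Gamma(f)=\delta(f)^2$.*

*Proof.* We use the maximality argument of Ekeland [6] and Brézis and Browder [2], with a mixing weight in place of a distance. Put $F(u)=\|f-u\|^2$. Say that $v$ is reached from $u\in S$ *in time $t\ge0$* if, for some $p\in S$,

$$v=e^{-t}u+(1-e^{-t})p\quad\text{and}\quad F(v)+\varepsilon t\le F(u).$$

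By convexity, such steps can be composed, and their times add. Let $\tau(u)\le F(u)/\varepsilon$ be the supremum of the times of the steps from $u$.

Start from any $u_0\in S$. Choose $u_{k+1}=e^{-t_k}u_k+(1-e^{-t_k})p_k$, reached from $u_k$ in a time $t_k\ge\tau(u_k)/2$. Then $\sum_kt_k\le F(u_0)/\varepsilon$, so $\tau(u_k)\to0$. With $s_k=\sum_{j\ge k}t_j$ we have

$$e^{-s_{k+1}}u_{k+1}=e^{-s_k}u_k+(e^{-s_{k+1}}-e^{-s_k})\,p_k.$$

The sequence $e^{-s_k}u_k$ is non-negative and nondecreasing. It is bounded in $L^2$ because $F(u_k)\le F(u_0)$. Hence it converges pointwise and in $L^2$ to some $g$, and for every $k$

$$g=e^{-s_k}u_k+\sum_{j\ge k}(e^{-s_{j+1}}-e^{-s_j})\,p_j.$$

The weights of the series add up to $1-e^{-s_k}$, and its sum is at most $g$. Closure under mixtures therefore gives $g=e^{-s_k}u_k+(1-e^{-s_k})q_k$ with $q_k\in S$. Also $F(g)=\lim_jF(u_j)\le F(u_k)-\varepsilon s_k$. So $g\in S$, and $g$ is reached from every $u_k$.

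It follows that $\tau(g)\le\tau(u_k)$ for all $k$, that is, $\tau(g)=0$. Thus, for all $p\in S$ and $t>0$,

$$F\big(e^{-t}g+(1-e^{-t})p\big)+\varepsilon t>F(g).$$

Letting $t\downarrow0$ gives $2\langle f-g,g-p\rangle\ge-\varepsilon$, which is (5). The last assertion follows from $\|f-g\|\ge\delta(f)$ and Proposition 2.1. □

**Proposition 2.3.** *The following sets of $L^2$ probability densities, and all their intersections, are closed under mixtures:*

1. *the set defined by $\int g\psi=b$, or by $\int g\psi\le b$, where $b\in\mathbb R$ and $\psi$ is measurable and bounded below;*
2. *any convex set which is closed for the $L^1$ norm among $L^2$ probability densities.*

*Proof.* In the first case, add a constant to $\psi$ and use monotone convergence. In the second, the normalized partial sums of a mixture converge to it in $L^1$. □

The first case includes quantiles, absolute moments and exponential moments. The second includes a known support, known marginals, symmetry, monotonicity and unimodality about a given point. It does not include a known mean on $\mathbb R$, which requires the next section.

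## 3. Correction in the general case of $n$ linear constraints

In this section $\varphi:\mathbb R^d\to\mathbb R^n$ is measurable and the set $S$ of (1) is nonempty. We first fix the notation and find the parametric form of the best corrections. We then determine when $\Gamma=\delta^2$, for arbitrary $f$ and for $f$ satisfying (2).

### 3.1. General formulation of the problem

By Lemma 1 in Appendix A, some $p_0\in S$ has a set $\Omega=\{p_0>0\}$ outside which every element of $S$ vanishes. Replacing $f$ by $f\mathbf 1_\Omega$ subtracts the same constant from $G(f,g)$ and from $\delta(f)^2$. We therefore regard all functions as defined on $\Omega$.

We also discard redundant constraints, so that $f_1,\dots,f_n$ are linearly independent on $\Omega$. If no constraint remains, the projection is $f^+\mathbf 1_\Omega$, and we leave this case aside. Put

$$P=\Big\{g\in L^2(\Omega)\ \Big|\ g\ge0,\ \int g|\varphi|<\infty\Big\},\qquad\mu(g)=\int g\varphi,\qquad C=\mu(P).$$

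Then $C$ is a convex cone, and $c\in\operatorname{int}C$ by Lemma 1. Let

$$\Omega_R=\{x\in\Omega\mid |x|\le R,\ |\varphi(x)|\le R\},\qquad g_\beta=(f-\beta\cdot\varphi)^+.$$

The answer depends on two convex cones determined by $\varphi$ and $\Omega$:

$$E=\Big\{\beta\ \Big|\ \int\big((\beta\cdot\varphi)^-\big)^2<\infty\Big\},\qquad D=\Big\{\beta\ \Big|\ \int(\beta\cdot\varphi)^-|\varphi|<\infty\Big\}.$$

Since $(\beta\cdot\varphi)^-\le|\beta||\varphi|$, we have $D\subset E$. Since $|g_\beta-(\beta\cdot\varphi)^-|\le|f|$, we have

$$g_\beta\in L^2\iff\beta\in E,\qquad\text{and, under (2),}\qquad g_\beta\in P\iff\beta\in D.\tag{6}$$

For a cone $A\subset\mathbb R^n$, write $A^*=\{e\mid e\cdot a\ge0\text{ for all }a\in A\}$. Note that $C^*=\{\beta\mid\beta\cdot\varphi\ge0\}\subset D$. Finally, for $u\in L^2$ and $b\in C$, let

$$J_u(b)=\inf\{\|u-v\|^2\mid v\in P,\ \mu(v)=b\}.$$

The properties of $J_u$ are collected in Lemma 2.

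**Proposition 3.1.** *A function $f\in P$ belongs to $\overline S$ if and only if $c-\mu(f)\in E^*$. The set $S$ is closed if and only if $|\varphi|\in L^2(\Omega)$.*

*Proof.* Let $p_k\in S$ tend to $f$, and let $\kappa\in E$. Then $\int p_k(\kappa\cdot\varphi)^-\to\int f(\kappa\cdot\varphi)^-$. Fatou's lemma for the positive part gives $\kappa\cdot\mu(f)\le\kappa\cdot c$.

Conversely, let $e=c-\mu(f)\in E^*$ and $0<\eta<1$. By Lemma 2(ii), there is $v\in P$ with $\mu(v)=\eta c+(1-\eta)e$ and $\|v\|=O(\eta)$. Then $(1-\eta)f+v$ belongs to $S$ and tends to $f$ as $\eta\to0$.

If $|\varphi|\in L^2$, then $S$ is clearly closed. Otherwise $E\ne\mathbb R^n$, so $E^*$ contains some $e\neq0$. For small $t>0$ there is $f\in P$ with $\mu(f)=c-te$, and then $f\in\overline S\setminus S$. □

So the closedness assumed in [16] already fails whenever a constraint function lies outside $L^2(\Omega)$.

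### 3.2. The parametric form of the best corrections

The next proposition reduces the guarantee over all $p\in S$ to the choice of one vector.

**Proposition 3.2.** *For $f\in L^2$ and $g\in S$,*

$$G(f,g)=\max\big\{\|f\|^2-\|g\|^2-2\beta\cdot c\ \big|\ \beta\in\mathbb R^n,\ g\ge g_\beta\big\},\tag{7}$$

*where the maximum of the empty set is $-\infty$.*

*Proof.* We have $G(f,g)=\|f\|^2-\|g\|^2-2V(c)$, where

$$V(b)=\sup\{\langle f-g,p\rangle\mid p\in P,\ \mu(p)=b\}.$$

As $g\ge0$, the condition $g\ge g_\beta$ is equivalent to $f-g\le\beta\cdot\varphi$. It implies $V(c)\le\beta\cdot c$.

Suppose that $V(c)<\infty$. The function $V$ is concave on $C$ and finite at the interior point $c$, so it has a supergradient $\beta$ there [18, Theorems 7.2 and 23.4]. Hence

$$\int(f-g-\beta\cdot\varphi)\,p\le V(c)-\beta\cdot c\quad\text{for all }p\in P.$$

Taking $p=0$ gives $\beta\cdot c\le V(c)$. Taking large multiples of indicators of subsets of $\Omega_R$ gives $f-g\le\beta\cdot\varphi$. □

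For $\beta,\gamma\in\mathbb R^n$ and $R>0$, define

$$g_{\beta,\gamma,R}=\max\big\{0,\ f-\beta\cdot\varphi,\ (\gamma\cdot\varphi)\mathbf 1_{\Omega_R}\big\}.\tag{8}$$

**Theorem 3.3.** *For every $f\in L^2$,*

$$\Gamma(f)=\sup\big\{\|f\|^2-\|g_{\beta,\gamma,R}\|^2-2\beta\cdot c\ \big|\ g_{\beta,\gamma,R}\in S\big\},\tag{9}$$

*with $\sup\emptyset=-\infty$. Each term of the supremum is a lower bound for the gain of the corresponding function $g_{\beta,\gamma,R}$.*

If (3) holds, take $\beta=\alpha$ and $\gamma=0$. Since $\langle f,g_\alpha\rangle=\|g_\alpha\|^2+\alpha\cdot c$, the corresponding term is $\|f-g_\alpha\|^2\ge\delta(f)^2$. By Proposition 2.1, $g_\alpha$ is then the projection. This recovers [16, Proposition 3.2].

*Proof.* The last assertion and the inequality "$\ge$" follow from (7). For the converse, let $g\in S$ have finite gain, and let $\beta$ attain the maximum in (7). Then $g_\beta\in P$ and $c-\mu(g_\beta)=\mu(g-g_\beta)\in C$.

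*Step 1: reduction to the case $c-\mu(g_\beta)\in\operatorname{int}C$.* Take $\kappa$ in the relative interior of $C^*$. As $t\to\infty$, the functions $g_{\beta+t\kappa}$ decrease to $g_\beta\mathbf 1_{\{\kappa\cdot\varphi=0\}}$. Their moments therefore converge to the moment vector $z$ of this limit.

For $\kappa'\in C^*$ we have $0\le\kappa'\cdot\varphi\le M\kappa\cdot\varphi$ for some $M$, so $\kappa'\cdot z=0$. Thus $-z\in C^{**}=\overline C$, and $c-z\in\operatorname{int}C$. We can therefore fix $\beta'=\beta+t\kappa$ with $c-\mu(g_{\beta'})\in\operatorname{int}C$. Choose $v'\in P$ such that $g'=g_{\beta'}+v'\in S$.

For $0<\eta<1$, put $\beta^\eta=(1-\eta)\beta+\eta\beta'$ and $g^\eta=(1-\eta)g+\eta g'\in S$. Convexity of the positive part gives $g^\eta\ge g_{\beta^\eta}+\eta v'$. Hence

$$c-\mu(g_{\beta^\eta})\in\eta\mu(v')+C\subset\operatorname{int}C.$$

As $\eta\to0$, the quantity $\|f\|^2-\|g^\eta\|^2-2\beta^\eta\cdot c$ tends to $G(f,g)$. It thus suffices to treat pairs $(g,\beta)$ with $g\in S$, $g\ge g_\beta$ and $b:=c-\mu(g_\beta)\in\operatorname{int}C$.

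*Step 2: the parametric form.* Let $\varepsilon>0$, and let $P_R$ be the set of elements of $P$ vanishing outside $\Omega_R$. Apply Lemma 1(iii) to $g-g_\beta$. For large $R$, the vector $b$ is interior to $\mu(P_R)$, and

$$\inf\{\|g_\beta+v\|^2\mid v\in P_R,\ \mu(v)=b\}\le\|g\|^2+\varepsilon.$$

The infimum is over a nonempty closed convex set, since $|\varphi|\in L^2(\Omega_R)$. It is therefore attained. By Lemma 2(i) on $\Omega_R$, with $u=-g_\beta$, the minimizer has the form $v=(\gamma\cdot\varphi-g_\beta)^+\mathbf 1_{\Omega_R}$. So $g_\beta+v=g_{\beta,\gamma,R}$ belongs to $S$ and has squared norm at most $\|g\|^2+\varepsilon$. □

In (8), the vector $\beta$ provides the guarantee, while $\gamma$ supplies the missing moments.

### 3.3. The case where the estimate is an arbitrary function of $L^2$

For finitely many constraints, the hypothesis of Theorem 2.2 is also necessary.

**Theorem 3.4.** *The following are equivalent:*

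1. *$\Gamma(f)=\delta(f)^2$ for every $f\in L^2$;*
2. *$\Gamma(f)>-\infty$ for every $f\in L^2$;*
3. *$|\varphi|\le\kappa\cdot\varphi+\ell$ on $\Omega$ for some $\kappa\in\mathbb R^n$ and $\ell\in L^2$;*
4. *$S$ is closed under mixtures.*

*If they fail and $f_1\equiv1$, then $\Gamma(f)=-\infty$ for some probability density $f\in L^2$.*

*Proof.* Assume 3, and let $q=\sum_kw_kp_k\in L^2$ be a mixture of elements of $S$. Then

$$\int q|\varphi|=\sum_kw_k\int p_k|\varphi|\le\kappa\cdot c+\langle|\ell|,q\rangle<\infty.$$

Fubini's theorem gives $\mu(q)=c$, which proves 4. Theorem 2.2 shows that 4 implies 1, and 1 clearly implies 2.

Assume now that 3 fails. Let $L$ be the span of $E$, with basis $(\beta_i)$, and let $\kappa$ be in the relative interior of $E$. For some $\rho>0$, all the vectors $\kappa\pm\rho\beta_i$ lie in $E$. Let $\ell\in L^2$ be the sum of the functions $((\kappa\pm\rho\beta_i)\cdot\varphi)^-$, and put $w=\kappa\cdot\varphi+\ell$. Then $w\ge0$, and each $\beta\in L$ satisfies

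$$|\beta\cdot\varphi|\le M_\beta\,w\tag{10}$$

for some constant $M_\beta$. Since 3 fails, $L\ne\mathbb R^n$. Take a unit vector $\nu\notin L$ and put $\chi=\nu\cdot\varphi$.

For each integer $k\ge1$ we have $(\chi-kw)^+\notin L^2$. Otherwise $k\kappa-\nu$ would belong to $E\subset L$. Hence $\int_{\{\chi>kw\}}\chi^2=\infty$. The measure $\chi^2dx$ is $\sigma$-finite and has no atoms, so we can choose successively disjoint sets $B_k\subset\{\chi>kw\}$ with $\int_{B_k}\chi^2=1$. For $a>0$, define

$$f=a\sum_{k\ge1}k^{-3/4}\chi\mathbf 1_{B_k}.$$

This function is non-negative and belongs to $L^2$. If $\beta\notin L$, then $g_\beta\notin L^2$ by (6). If $\beta\in L$, then (10) gives $|\beta\cdot\varphi|\le M_\beta\chi/k$ on $B_k$, and therefore

$$\int g_\beta|\varphi|\ge\sum_k\big(ak^{-3/4}-M_\beta k^{-1}\big)^+=\infty.$$

So no $g\in S$ dominates any $g_\beta$, and $\Gamma(f)=-\infty$ by (7). Thus 2 fails.

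If $f_1\equiv1$, then the first basis vector lies in $E$, and (10) gives $1\le Mw$ for some $M$. Hence $\chi\ge k/M$ on $B_k$, and $\int_{B_k}\chi\le M/k$. So $f$ is integrable, and we can choose $a$ to make $\int f=1$. □

### 3.4. The case where the estimate integrates the constraints

We now keep assumption (2) of [16]. A weaker condition on the constraints then suffices, and it is again necessary.

**Theorem 3.5.** *Exactly one of the following holds.*

1. *$D$ is dense in $E$. Then $\Gamma(f)=\delta(f)^2$ for every $f\in L^2$ satisfying (2).*
2. *$D$ is not dense in $E$. Then there is a bounded, non-negative, compactly supported $f$ satisfying (2) such that $\Gamma(f)\le-\delta(f)^2<0$.*

In the first case, Theorem 3.3 provides, for every $\varepsilon>0$, an element of $S$ of the form (8) which satisfies (4) up to $\varepsilon$.

*Proof. Case 1.* The idea is to solve the dual problem for a slightly smaller target, and then to supply the missing moments at a small cost.

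Fix $0<\eta<1$ and put $c_\eta=(1-\eta)c\in\operatorname{int}C$. Let $-2\alpha$ be a subgradient of $J_f$ at $c_\eta$. By Lemma 2(i), $\alpha$ belongs to $E$ and minimizes $\|g_\beta\|^2+2\beta\cdot c_\eta$ over $\beta$, and

$$J_f(c_\eta)=\|f\|^2-\|g_\alpha\|^2-2\alpha\cdot c_\eta.\tag{11}$$

*Step 1: the optimality condition.* Let $\kappa\in E$ and $0<t\le1$. Convexity of $r\mapsto(r^+)^2$ and minimality of $\alpha$ give

$$2t\int g_{\alpha+t\kappa}\,\kappa\cdot\varphi\le\|g_\alpha\|^2-\|g_{\alpha+t\kappa}\|^2\le2t\,\kappa\cdot c_\eta.$$

The integrand on the left is bounded below by $-(g_\alpha+(\kappa\cdot\varphi)^-)(\kappa\cdot\varphi)^-$, which is integrable. By Fatou's lemma, $g_\alpha\,\kappa\cdot\varphi$ is integrable and

$$\int g_\alpha\,\kappa\cdot\varphi\le\kappa\cdot c_\eta\quad\text{for all }\kappa\in E.\tag{12}$$

Integrability extends to all $\kappa$ in the span $L$ of $E$.

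*Step 2: moving into $D$.* The convex sets $D$ and $E$ have the same closure, hence the same relative interior. Take $\kappa_0$ in it, and put $\beta_t=\alpha+t\kappa_0$ for $0<t\le1$. Then $\beta_t$ is in this relative interior too, so $g_{\beta_t}\in P$ by (6).

We have $g_{\beta_t}\le g_\alpha+(\kappa_0\cdot\varphi)^-$, and $(\kappa_0\cdot\varphi)^-\in P$. As $t\to0$, dominated convergence gives $\|g_{\beta_t}\|\to\|g_\alpha\|$ and

$$\kappa\cdot\mu(g_{\beta_t})\to\int g_\alpha\,\kappa\cdot\varphi\quad\text{for all }\kappa\in L.$$

So the orthogonal projection of $c_\eta-\mu(g_{\beta_t})$ on $L$ converges, and its limit is in $E^*$ by (12). The component in $L^\perp$ need not converge, but $L^\perp\subset E^*$. Consequently

$$c-\mu(g_{\beta_t})=\eta c+r_t+e_t,\qquad r_t\to0,\quad e_t\in E^*.$$

*Step 3: supplying the missing moments.* For small $t$ we have $\eta c+r_t\in\operatorname{int}C$. By Lemma 2(ii), $c-\mu(g_{\beta_t})\in\operatorname{int}C$ and

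$$J_0\big(c-\mu(g_{\beta_t})\big)\le J_0(\eta c+r_t)\longrightarrow\eta^2J_0(c).$$

Put $A=J_0(c)^{1/2}$. We can choose $v_t\in P$ with $g_{\beta_t}+v_t\in S$ and $\limsup_{t\to0}\|v_t\|\le\eta A$. Apply (7) to this function with the vector $\beta_t$, and let $t\to0$. Using (11), we obtain

$$\begin{aligned}\Gamma(f)&\ge\|f\|^2-(\|g_\alpha\|+\eta A)^2-2\alpha\cdot c\\&=J_f(c_\eta)-2\eta\,\alpha\cdot c-2\eta A\|g_\alpha\|-\eta^2A^2.\end{aligned}$$

Finally let $\eta\to0$. The convex function $J_f$ is Lipschitz near $c$. Hence $\alpha$ stays bounded and $J_f(c_\eta)\to J_f(c)=\delta(f)^2$. By (11), $\|g_\alpha\|$ stays bounded too. Thus $\Gamma(f)\ge\delta(f)^2$, and Proposition 2.1 gives equality.

*Case 2.* Since $\overline D\ne\overline E$, there is $e\in D^*\setminus E^*$. For small $t>0$, Lemma 1(iii) provides $R$ and a bounded $f\in P$, vanishing outside $\Omega_R$, with $\mu(f)=c-te$. By Proposition 3.1, $\delta(f)>0$.

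Let $g\in S$ have finite gain, and let $\beta$ attain the maximum in (7). Then $g_\beta\le g$, so $\beta\in D$ by (6), and $\beta\cdot e\ge0$. Multiply the inequality $g\ge f-\beta\cdot\varphi$ by $f\ge0$ and integrate:

$$\langle f,g\rangle\ge\|f\|^2-\beta\cdot c+t\beta\cdot e\ge\|f\|^2-\beta\cdot c.$$

Therefore

$$G(f,g)=\|f\|^2-\|g\|^2-2\beta\cdot c\le-\|f-g\|^2\le-\delta(f)^2.\qquad\square$$

The usual constraints fall under the first case.

**Proposition 3.6.** *Suppose that $f_1\equiv1$ and that $\varphi$ is bounded on bounded sets. Then $D$ is dense in $E$ in each of the following situations:*

1. *$d=1$, $\Omega$ is an interval, and every $\beta\cdot\varphi$ has a limit in $[-\infty,+\infty]$ at each infinite end of $\Omega$;*
2. *$\Omega=\mathbb R^d$ and $\varphi$ is uniformly continuous;*
3. *$\Omega=\mathbb R^d$ and $\varphi$ consists of all monomials of degree at most $m$, where $m\ge2$, possibly together with bounded functions.*

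*Proof.* Let $\beta\in E$ and $t>0$. In situations 1 and 2, $(\beta\cdot\varphi)^-$ tends to zero at infinity in $\Omega$. So $\beta\cdot\varphi+t$ is non-negative outside a bounded set, and its coefficient vector lies in $D$.

In situation 3, let $Q_j$ be the homogeneous part of degree $j$ of the polynomial part of $\beta\cdot\varphi$. We have $Q_m\ge0$, for otherwise $\beta\cdot\varphi\le-1$ on a set of infinite measure. If $m$ is even, then $\beta\cdot\varphi+t|x|^m$ is non-negative outside a bounded set. If $m$ is odd, then $Q_m=0$, the same argument gives $Q_{m-1}\ge0$, and we add $t|x|^{m-1}$ instead. In all cases, let $t\to0$. □

## 4. Kernel density estimation under constraints

In this section $X_1,\dots,X_N$ are i.i.d. with density $p\in S$. We first consider a general estimator $\hat p$, that is, a Borel function of the sample with values in $L^2$. We then specialize to kernel estimates with known moments.

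### 4.1. Correction of a general estimator

**Corollary 4.1.** *Assume one of the following:*

- *$S$ is a Borel subset of $L^2$ satisfying the hypotheses of Theorem 2.2;*
- *$S$ is a nonempty set (1), $D$ is dense in $E$, and $\hat p$ satisfies (2) for every sample.*

*Let $0<\eta<1$ and $\varepsilon>0$. There is a universally measurable estimator $\tilde p$ with values in $S$ such that, for every sample and every $p\in S$,*

$$\|\tilde p-p\|^2\le\begin{cases}\|\hat p-p\|^2-(1-\eta)\,\delta(\hat p)^2&\text{if }\hat p\notin\overline S\setminus S,\\ \|\hat p-p\|^2+\varepsilon&\text{if }\hat p\in\overline S\setminus S.\end{cases}$$

*Proof.* For each sample, a suitable element of $S$ exists by Theorem 2.2 or Theorem 3.5; if $\hat p\in S$, take $\hat p$ itself.

It remains to choose it measurably. A set (1) is Borel, because the maps $g\mapsto\int gf_k^\pm$ are lower semicontinuous on non-negative functions. The function $G$ is upper semicontinuous, being an infimum of continuous functions, and $\delta$ is continuous. So the pairs formed by a sample and a suitable element of $S$ make up a Borel set with nonempty sections. By the Jankov–von Neumann theorem [13, Theorem 18.1], such a subset of a product of Polish spaces has a universally measurable selection. □

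Proposition 2.1 shows that the factor $1-\eta$ cannot be replaced by $1$ unless the projection exists, and that $\varepsilon$ cannot be replaced by $0$.

### 4.2. Kernel density estimation with known moments

Let $K\in L^2(\mathbb R^d)$ satisfy $\int K=1$ and $\int(1+|x|^m)|K|<\infty$. The kernel may take negative values. For a fixed bandwidth $h>0$, put

$$\hat p(x)=\frac1{Nh^d}\sum_{i=1}^NK\Big(\frac{x-X_i}h\Big).$$

**Corollary 4.2.** *Let $m\ge2$, and let $S\neq\emptyset$ be the set of $L^2$ probability densities on $\mathbb R^d$ with prescribed moments of all orders up to $m$. For every $N\ge1$ and $h>0$ there is an estimator $\tilde p$ with values in $S$ such that, for every $p\in S$,*

$$\|\tilde p-p\|<\|\hat p-p\|\quad\text{almost surely}.$$

*In particular, its mean integrated squared error is strictly smaller than that of $\hat p$ for every $p\in S$.*

*Proof.* We first check that $\Omega=\mathbb R^d$. A nonzero non-negative polynomial has a positive integral against any density. The argument of Lemma 1(ii) therefore shows that $c$ is interior to the cone of moment vectors of non-negative $L^2$ functions on $\mathbb R^d$. Subtracting from $c$ the moments of a small multiple of a Gaussian density, we see that $S$ contains a positive function.

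Proposition 3.6 and Corollary 4.1 now apply, and it suffices to prove that $\hat p\notin\overline S$ almost surely. Suppose that $\hat p\in\overline S$, so that $\hat p\in P$. The cone $E$ contains the coefficients of $|x|^2+tx_1$ for every real $t$. By Proposition 3.1, $\int x_1\hat p$ must then equal the prescribed value. But $\int x_1\hat p$ is the first coordinate of the sample mean plus a constant, and its law has a density.

The last assertion follows because $\|\hat p\|\le h^{-d/2}\|K\|$, so both errors are integrable. □

## 5. Examples

In Sections 5.1 and 5.2, $d=1$ and the kernel is a bounded, compactly supported probability density.

### 5.1. Probability density constraint with quantile constraint

Let $S$ be the set of $L^2$ probability densities with $\int_{-\infty}^qp=\tau$, where $0<\tau<1$. Suppose that $\int_{-\infty}^q\hat p=\tau+\Delta$ with $\Delta>0$; the other sign is symmetric. Choose $a>0$ such that $\int_{-\infty}^q(\hat p-a)^+=\tau$, and put

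$$u=\big(\hat p-a\mathbf 1_{(-\infty,q]}\big)^+,\qquad g=u+\frac\Delta R\,\mathbf 1_I,$$

where $I$ is an interval of length $R$ lying to the right of $q$ and of the support of $\hat p$. Then $g\in S$, and (7) gives

$$G(\hat p,g)\ge\|\hat p\|^2-\|u\|^2-\frac{\Delta^2}R-2a\tau=\|\hat p-u\|^2-\frac{\Delta^2}R.$$

Letting $R\to\infty$ shows that $u\in\overline S$ and $\delta(\hat p)=\|\hat p-u\|>0$. Hence $g^*=u$, which has mass $1-\Delta$. The projection on $S$ does not exist, and (3) has no solution. Nevertheless, $g$ is strictly better than $\hat p$ for every $p\in S$ as soon as $R>\Delta^2/\delta(\hat p)^2$.

### 5.2. Probability density constraint with moments of odd order

Take $\varphi=(1,x,\dots,x^m)$ with $m$ odd. The last coordinate vanishes on $E$. The maximization in Lemma 2(i) therefore does not involve the prescribed moment of order $m$. For a given sample and given lower moments, the projection exists for at most one value of that moment. For $m\ge3$, Corollary 4.2 gives a strict improvement for every feasible value.

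The case $m=1$ is different. Here $E=\mathbb R_+\times\{0\}$, so Proposition 3.1 gives $\hat p\in\overline S\setminus S$ almost surely. Every correction then has a negative gain, although the loss can be made arbitrarily small.

### 5.3. Polynomial constraints for which a loss is unavoidable

On $\mathbb R^2$, take

$$\varphi(x,y)=\big(1,\ (1+x^4)y^2,\ x^5\big),$$

and let $c$ be the moment vector of the standard Gaussian density, so that $\Omega=\mathbb R^2$. The vector $(-1,1,0)$ lies in $E$, because the set $\{(1+x^4)y^2<1\}$ has finite area.

Let $\beta\in D$. Then $\beta_3=0$, for otherwise $\beta\cdot\varphi\le-1$ on a half-strip. If $\beta_1<0$, then $\beta\cdot\varphi\le\beta_1/2$ on the set $\{|\beta_2|(1+x^4)y^2\le|\beta_1|/2\}$. The integral of $|x|^5$ over this set is infinite, which contradicts $\beta\in D$.

Thus $D\subset\{\beta_1\ge0\}$, and $D$ is not dense in $E$. The second case of Theorem 3.5 therefore occurs with three polynomial constraints.

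## Appendix A

We use the notation of Section 3. Recall that $P_R$ is the set of elements of $P$ vanishing outside $\Omega_R$. Both lemmas are standard in substance; see [1, 5] for more general statements.

### A.1. Lemma 1

*(i) There is $p_0\in S$ such that every element of $S$ vanishes outside $\Omega=\{p_0>0\}$.*

*(ii) If $f_1,\dots,f_n$ are linearly independent on $\Omega$, then $c\in\operatorname{int}C$.*

*(iii) Let $b\in\operatorname{int}C$. For large $R$, $b$ is interior to $\mu(P_R)$ and is the moment vector of a bounded element of $P_R$. Every $v\in P$ with $\mu(v)=b$ is an $L^2$-limit of elements of $\bigcup_RP_R$ with moment vector $b$.*

*Proof.* (i) Let $\lambda$ be a finite measure equivalent to Lebesgue measure. Choose $p_k\in S$, $k\ge1$, such that $\lambda(p_k>0)$ tends to its supremum over $S$. Take positive weights $w_k$ of sum one with $\sum_kw_k(\|p_k\|+\int p_k|\varphi|)<\infty$. Then $p_0=\sum_kw_kp_k$ belongs to $S$ and attains the supremum. Comparing it with $(p_0+p)/2$ proves the claim for each $p\in S$.

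(ii) Otherwise, separation gives a nonzero $\gamma\in C^*$ with $\gamma\cdot c\le0$. Then $\gamma\cdot\varphi\ge0$ on $\Omega$ and $\int p_0\,\gamma\cdot\varphi\le0$. So $\gamma\cdot\varphi=0$ on $\Omega$, a contradiction.

(iii) For $v\in P$, put $v^R=\min(v,R)\mathbf 1_{\Omega_R}$. Then $v^R\to v$ in $L^2$ and $\mu(v^R)\to\mu(v)$. The moment vectors of bounded elements of $\bigcup_RP_R$ thus form a convex set which is dense in $C$, and which therefore contains $\operatorname{int}C$. Choose such elements $k_0,\dots,k_n$ whose moment vectors span a simplex with $b$ in its interior. This proves the first assertion.

Now let $\mu(v)=b$ and $0<\eta<1$. For large $R$, the vector $(b-(1-\eta)\mu(v^R))/\eta$ lies in the simplex. It equals $\mu(k)$ for a convex combination $k$ of the $k_i$. The function $(1-\eta)v^R+\eta k$ has moment vector $b$. It tends to $v$ when $R\to\infty$ and then $\eta\to0$. □

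### A.2. Lemma 2

*Let $u\in L^2(\Omega)$, $b\in\operatorname{int}C$ and $u_\alpha=(u-\alpha\cdot\varphi)^+$.*

*(i) The function $J_u$ is convex and finite on $C$, and*

$$J_u(b)=\max_{\alpha\in\mathbb R^n}\big\{\|u\|^2-\|u_\alpha\|^2-2\alpha\cdot b\big\}.\tag{13}$$

*Every $\alpha$ such that $-2\alpha$ is a subgradient of $J_u$ at $b$ is a maximizer. If the infimum defining $J_u(b)$ is attained, it is attained at $u_\alpha$ for every maximizer $\alpha$. The same holds with $\Omega_R$, $P_R$ and $\mu(P_R)$ in place of $\Omega$, $P$ and $C$.*

*(ii) If $e\in E^*$, then $b+e\in\operatorname{int}C$ and $J_0(b+e)\le J_0(b)$. Moreover, $J_0(\eta b)=\eta^2J_0(b)$ for $\eta>0$.*

*Proof.* (i) Convexity and finiteness are clear. For $v\ge0$ we have the pointwise identity

$$(u-v)^2+2v\,\alpha\cdot\varphi=u^2-u_\alpha^2+(v-u_\alpha)^2+2v\,(u-\alpha\cdot\varphi)^-.\tag{14}$$

Integrating it shows that $J_u(b)$ is at least the right-hand side of (13).

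Let $-2\alpha$ be a subgradient at the interior point $b$. Then $J_u(b)\le\|u-v\|^2+2\alpha\cdot(\mu(v)-b)$ for all $v\in P$. Taking $v=u_\alpha\mathbf 1_{\Omega_R}$ gives

$$J_u(b)\le\|u\|^2-\|u_\alpha\mathbf 1_{\Omega_R}\|^2-2\alpha\cdot b.$$

Letting $R\to\infty$ proves (13). If $v$ attains the infimum and $\alpha$ is a maximizer, integrating (14) gives $\|v-u_\alpha\|=0$. The proof on $\Omega_R$ is identical.

(ii) Since $C^*\subset E$, we have $E^*\subset\overline C$, so $b+e\in\operatorname{int}C$. For $u=0$, the maximum in (13) can be restricted to $\alpha\in E$, where $\alpha\cdot e\ge0$. This gives the inequality. The last assertion follows by scaling. □
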